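# Global Optimality for Point Set Registration of Solid Scenes with a Residual Bound Independent of the Number of Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a stationary point of multi-view Point Set Registration (PSR) with missing data is globally optimal, and when a Semidefinite Program (SDP) recovers it. Suppose that the views are local, evenly cover a three-dimensional Lipschitz body of fixed shape, and are locally connected through uniformly non-collinear overlaps. We prove that the degree-four sum-of-squares relaxation is tight if a stationary point has, in every view, a root mean square residual below a constant fraction of the view size. The constant does not depend on the number of views or points. In contrast, on a cubic grid of $m$ views the standard relaxation tolerates only residuals of order $m^{-2/3}$ in the worst case, even with convex hull constraints on the relative rotations.

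The main step is a degree-four sum-of-squares proof of the Friesecke–James–Müller rigidity estimate. We also give explicit spectral conditions for arbitrary missing data, one of which applies to planar scenes. On grid-shaped slabs, all our conditions are optimal up to constant factors.

## 1. Introduction

Point Set Registration aligns $m$ noisy, partial views of an unknown point cloud by rigid motions, given the correspondences. The rotation constraints make the least squares problem non-convex. A local method therefore returns only a candidate, and one wants to know how small its residuals must be for it to be a global minimizer.

Chaudhury *et al.* [5] proved exact and stable recovery for the standard SDP relaxation. Singh and Chaudhury [21] showed that it is tight below some noise level when the clean data matrix has minimal nullity. For complete data, Ling [15, 16, 17] obtained quantitative tightness and landscape guarantees, in terms of the smallest singular value of the cloud. Kohli *et al.* [13] characterized non-degenerate local minimizers with missing data, and Brynte *et al.* [3] examined non-tight instances of rotation problems. For anisotropic rotation averaging, Olsson *et al.* [18] added the constraints describing $\operatorname{conv}SO(3)$ [20], and found empirically that they restore tightness.

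The closest work is that of Iglesias, Olsson and Kahl [11]. Building on [8], their Theorems 1 and 2 certify a candidate by comparing a residual-dependent matrix with a spectral gap of the estimated scene. They identify nearly planar scenes and heavy missing data as the limits of this approach. Heavy missing data is unavoidable when many local views cover a large scene.

We remove the dependence on the number of views for solid scenes. The table shows the residual size that each criterion is guaranteed to tolerate on a unit-spaced cubic grid of $m$ local views. Every entry is proved in Section 6.

| Criterion | Worst-case tolerance |
|---|---|
| Theorem 2 of [11] | $O(m^{-4/3})$ |
| Theorem 1 of [11] | $O(m^{-5/6})$ |
| Standard SDP, with or without $\operatorname{conv}SO(3)$ (attained by Theorems 1 and 2) | $\Theta(m^{-2/3})$ |
| Degree-four SDP (Theorem 3) | $\Theta(1)$ |
| Global optimality itself | $\Theta(1)$ |

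By the third row, no analysis of those two relaxations can give a size-independent bound.

Our approach comes from elasticity. John [12] proved uniqueness of equilibria with small strain. Related minimality and uniqueness results appear in [22, 23], the latter using the rigidity estimate of Friesecke, James and Müller [9]. To obtain tightness of an SDP we need an algebraic certificate of that estimate, in the spirit of the sum-of-squares proofs of analytic inequalities in [1]. Moment relaxations have been applied to elastic energies that are convex in the strain tensor [10], but we know of no earlier sum-of-squares proof of geometric rigidity.

The contributions are:

- explicit conditions for arbitrary missing data (Theorems 1 and 2), the second of which needs only non-collinear overlaps;
- a degree-four certificate of geometric rigidity (Lemma 4) and, as the main result, tightness at constant relative residual for regular coverings of a Lipschitz body (Theorem 3);
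- matching upper and lower bounds on grid slabs, from a plane to a cube (Theorem 4).

As in [11], all conditions concern the estimated scene and the residuals of a candidate, not the unknown measurement noise.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\dots$. The mean of a function $g$ over a set $U$ is $[g]_U$, and $\operatorname{osc}_U g=\int_U|g-[g]_U|^2$. For a cube $Q$, $aQ$ is its concentric dilate. Domains are open and connected. The constant $C$ may change from line to line.

## 2. Problem Statement

There are $m\ge2$ views and $n$ points. View $j$ observes the points $i\in V_j$ at positions $x_{ij}\in\mathbb R^3$, and point $i$ is seen by $m_i\ge1$ views. Sums over $i,j$ run over observed pairs. The problem is

$$\min_{R_j\in SO(3),\,t_j,\,y_i}\ \sum_{i,j}|R_jx_{ij}+t_j-y_i|^2. \tag{1}$$

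The cost splits over the three coordinates. For $u=(u_1,\dots,u_m)\in\mathbb R^{3m}$, define the symmetric matrix $M$ by

$$u^TMu=\min_{s\in\mathbb R^m,\ z\in\mathbb R^n}\sum_{i,j}(u_j\cdot x_{ij}+s_j-z_i)^2. \tag{2}$$

With $R=[R_1\ \dots\ R_m]$, problem (1) becomes

$$(P)\qquad \min_{R\in SO(3)^m} f(R),\qquad f(R)=\operatorname{tr}(RMR^T).$$

A *candidate* is a stationary point $(R^*,t^*,y)$ of (1). Replacing $x_{ij}$ by $R_j^*x_{ij}+t_j^*$, we assume $R_j^*=I$ and $t_j^*=0$. This is a linear change of the variables $R$ that preserves all the relaxations below. In terms of the residuals $r_{ij}=x_{ij}-y_i$, stationarity reads

$$\sum_jr_{ij}=0,\qquad \sum_ir_{ij}=0,\qquad S_j:=\sum_ir_{ij}y_i^T\ \text{ is symmetric}. \tag{3}$$

In particular $\sum_jS_j=0$. Conversely, any $y$ and $r$ satisfying (3) define a candidate for the data $x_{ij}=y_i+r_{ij}$.

Let $M_0$ and $f_0$ be the noise-free versions of $M$ and $f$, obtained by putting $y_i$ in place of $x_{ij}$. Finally, let $\Pi=(I_m-\frac1m\mathbb 1\mathbb 1^T)\otimes I_3$ and

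$$\operatorname{var}(R)=\operatorname{tr}(R\Pi R^T)=\sum_j|R_j-\bar R|^2,\qquad \bar R=\frac1m\sum_jR_j.$$

## 3. Relaxations and Optimality Conditions

### 3.1. Relaxations of the Primal Problem

Let $\mathcal P_k$ be the space of functions on $SO(3)^m$ given by polynomials of degree at most $k$ in the matrix entries. Let $\Sigma_{2k}$ be the cone of sums of squares of elements of $\mathcal P_k$. We write $a\preceq_{2k}b$ if $b-a\in\Sigma_{2k}$.

Each of the following relaxations minimizes $\operatorname{tr}(MG)$, where $G$ stands for $R^TR$.

- $(D)$: $G\succeq0$ and $G_{jj}=I$. This is the standard relaxation. By Slater's condition it has the same value as the Lagrange dual used in [11].
- $(D_c)$: in addition, $G_{jk}\in\operatorname{conv}SO(3)$ for all $j,k$.
- $(D_4)$: $G=\mathcal L(R^TR)$ for a linear functional $\mathcal L$ on $\mathcal P_4$ with $\mathcal L(1)=1$ and $\mathcal L\ge0$ on $\Sigma_4$.

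The last is the second level of the moment hierarchy [14, 19] on $SO(3)^m$. It is an SDP with a matrix of order $O(m^2)$. Bases of $\mathcal P_2$ and $\mathcal P_4$ are obtained by taking products of the elements of one degree-ordered basis for a single rotation.

If $U\in SO(3)$ has unit quaternion $(q_0,q)$, then

$$\mathcal K(U):=\begin{bmatrix}1+\operatorname{tr}U&w^T\\ w&U+U^T+(1-\operatorname{tr}U)I\end{bmatrix}=4\begin{bmatrix}q_0\\q\end{bmatrix}\begin{bmatrix}q_0\\q\end{bmatrix}^T, \tag{4}$$

where $w=(U_{32}-U_{23},U_{13}-U_{31},U_{21}-U_{12})$. A $3\times 3$ matrix $U$ lies in $\operatorname{conv}SO(3)$ exactly when $\mathcal K(U)\succeq0$ [20]. By (4), for every $a\in\mathbb R^4$,

$$a^T\mathcal K(R_j^TR_k)a=\tfrac14|\mathcal K(R_j^TR_k)a|^2\in\Sigma_4. \tag{5}$$

Hence the feasible sets decrease from $(D)$ to $(D_c)$ to $(D_4)$.

A relaxation *certifies* the candidate if $G^*=R^{*T}R^*$ is its only optimal $G$. In that case the relaxation is tight, its solution gives the relative rotations, and $R^*$ is the unique minimizer of $(P)$ up to a common rotation.

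### 3.2. Sufficient Global Optimality Conditions

We first separate the residuals from the noise-free problem. Put $B_j=\sum_ir_{ij}r_{ij}^T$ and

$$M_\Lambda=M-\operatorname{blkdiag}(S_j+B_j),\qquad \eta:=\max_j\lambda_{\max}(2S_j+4B_j). \tag{6}$$

Since $\sum_j\operatorname{tr}(S_j+B_j)=f(R^*)$, every feasible $G$ satisfies

$$\operatorname{tr}(MG)-f(R^*)=\operatorname{tr}(M_\Lambda G). \tag{7}$$

Write $d_{ij}=u_j\cdot y_i+s_j-z_i$. Expanding (2) gives

$$u^TM_\Lambda u=\min_{s,z}\Big(\sum_{i,j}d_{ij}^2+2\sum_{i,j}d_{ij}\,u_j\cdot r_{ij}-\sum_ju_j^TS_ju_j\Big). \tag{8}$$

By (3), $\sum_{i,j}d_{ij}r_{ij}=\sum_jS_ju_j$. So for any $a\in\mathbb R^3$, the substitution $u_j\to u_j-a$, $z_i\to z_i-a\cdot y_i$ changes neither the $d_{ij}$ nor the expression in (8). Thus $M_\Lambda$ annihilates the constant vectors $(a,\dots,a)$, which identifies it with the certificate matrix of [11]. The matrix $M_0$ annihilates them too.

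Now take $\sum_ju_j=0$ and use $2d\,(u\cdot r)\ge-\frac12d^2-2(u\cdot r)^2$ in (8). This yields

$$2M_\Lambda\succeq M_0-\eta\Pi. \tag{9}$$

A feasible $G$ has $\operatorname{tr}(\Pi G)\ge0$. Equality forces $\Pi G=0$, so that all blocks of $G$ equal $I$ and $G=G^*$. Together with (7) and (9), this proves the following.

**Lemma 1** *Suppose that $\operatorname{tr}(M_0G)\ge\mu\operatorname{tr}(\Pi G)$ on the feasible set of one of the three relaxations, and that $\eta<\mu$. Then that relaxation certifies the candidate. For $(D_4)$, the first hypothesis holds whenever $\mu\operatorname{var}(R)\preceq_4f_0(R)$.*

## 4. Spectral Analysis

In this section we obtain two values of $\mu$ that are valid for any pattern of missing data.

### 4.1. The Standard Relaxation

The matrix $M_0$ is positive semidefinite and annihilates constant vectors. Hence $M_0\succeq\lambda_4(M_0)\Pi$, and Lemma 1 applies.

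**Theorem 1** *A candidate with $\eta<\lambda_4(M_0)$ is certified by $(D)$.*

### 4.2. The Overlap Graph

For $j\ne k$, let $C_{jk}=\sum_{i\in V_j\cap V_k}m_i^{-1}(y_i-b)(y_i-b)^T$, where $b$ is the centroid of the shared points with the same weights. An empty overlap gives $C_{jk}=0$. For each point, $\sum_jd_{ij}^2\ge m_i^{-1}\sum_{j<k}(d_{ij}-d_{ik})^2$. Summing over the points and minimizing over each difference $s_j-s_k$ separately gives

$$u^TM_0u\ge\sum_{j<k}(u_j-u_k)^TC_{jk}(u_j-u_k). \tag{10}$$

For a symmetric $3\times3$ matrix $W\succeq0$, put $\omega(W)=\frac12(\lambda_1(W)+\lambda_2(W))$. By (4), a rotation $U$ satisfies

$$\operatorname{tr}\big((W-\omega(W)I)(I-U)\big)=2q^T\big(\lambda_3(W)I-W\big)q.$$

The right side is a nonnegative combination of functions $a^T\mathcal K(U)a$. With (5) we obtain the next lemma, whose first part is essentially Corollary 1 of [18].

**Lemma 2** *For $U\in\operatorname{conv}SO(3)$ we have $\operatorname{tr}(W(I-U))\ge\omega(W)\operatorname{tr}(I-U)$. Moreover,*

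$$\omega(W)|R_j-R_k|^2\preceq_4\operatorname{tr}\big((R_j-R_k)W(R_j-R_k)^T\big).$$

Let $L_\omega$ be the Laplacian of the graph on the views with edge weights $\omega(C_{jk})$. If $G$ is feasible for $(D_c)$, then (10) and Lemma 2 give

$$\operatorname{tr}(M_0G)\ge2\sum_{j<k}\operatorname{tr}\big(C_{jk}(I-G_{jk})\big)\ge\operatorname{tr}\big((L_\omega\otimes I)G\big)\ge\lambda_2(L_\omega)\operatorname{tr}(\Pi G).$$

Lemma 1 now yields a second condition.

**Theorem 2** *A candidate with $\eta<\lambda_2(L_\omega)$ is certified by $(D_c)$, and hence by $(D_4)$.*

**No missing data case** Let $Y=[y_1\ \dots\ y_n]$ be centered. With complete data, $M_0=(I_m-\frac1m\mathbb 1\mathbb 1^T)\otimes YY^T$ and $C_{jk}=YY^T/m$. Both gaps are then explicit.

**Corollary 2.1 (No Missing Data)** *If every view sees every point, then $(D)$ certifies a candidate with $\eta<\lambda_1(YY^T)$, and $(D_c)$ certifies one with $2\eta<\lambda_1(YY^T)+\lambda_2(YY^T)$.*

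### 4.3. Interpretation

The number $\eta$ is computed view by view. The weight $\omega(C_{jk})$ is positive as soon as two views share three non-collinear points, so Theorem 2 does not degenerate when the scene becomes planar. Both gaps still decay when many local views cover a large scene. The next section avoids this decay.

## 5. An Analysis by Geometric Rigidity

The theorem of [9] states that, on a bounded Lipschitz domain $\Omega$, every $v\in H^1(\Omega;\mathbb R^3)$ satisfies

$$\min_{U\in SO(3)}\int_\Omega|\nabla v-U|^2\le C_\Omega\int_\Omega\operatorname{dist}^2(\nabla v,SO(3)).$$

We prove a version with $\preceq_4$ in place of $\le$. The outline is that of [9]: harmonic approximation through the cofactor, linearization, and a weighted Poincaré inequality. That proof truncates $v$ to a Lipschitz map and selects a nearby rotation, and neither operation is polynomial. We replace the first by a martingale estimate. We avoid the second by linearizing at a mean that need not be a rotation.

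### 5.1. Rules for Sums of Squares

Write $a\lesssim_kb$ for $a\preceq_kCb$. A *field of degree $k$* is a finite sum $g=\sum_\alpha p_\alpha g_\alpha$, with $p_\alpha\in\mathcal P_k$ and with the $g_\alpha$ in a fixed vector space, such as a function space. We use four rules throughout.

1. *If a quadratic form is nonnegative on a linear space containing the values of $g$, then its value at $g$ lies in $\Sigma_{2k}$.* Indeed, take the $p_\alpha$ linearly independent. The $g_\alpha$ then lie in that space, so their Gram matrix under the form is positive semidefinite. In particular, every linear $L^2$ estimate can be applied to fields.
2. *If $0\preceq_2a\preceq_2b$ and $0\preceq_2a'\preceq_2b'$, then $aa'\preceq_4bb'$.* This follows from $\Sigma_2\cdot\Sigma_2\subset\Sigma_4$.
3. *For fields $g,g'$ of degree one in a Hilbert space, $\langle g,g'\rangle^2\preceq_4|g|^2|g'|^2$.* This is Lagrange's identity. Likewise $|\beta(g,g')|^2\lesssim_4|g|^2|g'|^2$ for a fixed bilinear map $\beta$ between Euclidean spaces, by rule 1 applied to $g\otimes g'$.
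4. *The cones are closed under pointwise limits and under integration over a parameter.* They are convex and finite-dimensional. They are closed because, in a basis of $\mathcal P_k$ that is orthonormal for Haar measure, the trace of a Gram matrix equals the integral of the function it represents.

Fix a measurable assignment $x\mapsto j(x)\in\{1,\dots,m\}$ and put $\mathsf R(x)=R_{j(x)}$. This field has degree one and satisfies

$$\mathsf R^T\mathsf R=\mathsf R\mathsf R^T=I,\qquad|\mathsf R|^2=3,\qquad\operatorname{cof}\mathsf R=\mathsf R.$$

No constant below depends on $m$ or on the assignment.

### 5.2. The Interior Estimate

Let $Q$ be a unit cube. Let $\nabla v$ be the orthogonal projection of $\mathsf R$ onto the gradients in $L^2(3Q;\mathbb R^{3\times3})$, and put

$$\xi=\nabla v-\mathsf R,\qquad\mathcal E=\int_{3Q}|\xi|^2.$$

Both $\nabla v$ and $\xi$ have degree one. Projections are contractions and $|\mathsf R|^2$ is constant, so $\mathcal E\lesssim_21$ and $\int_{3Q}|\nabla v|^2\lesssim_21$. Our goal is $\operatorname{osc}_Q\mathsf R\lesssim_4\mathcal E$.

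**Step 1: bounded mean oscillation.** Let $\mathcal G$ be the orthogonal projection onto gradients in $L^2(\mathbb R^3;\mathbb R^{3\times3})$. It consists of double Riesz transforms, whose kernels have gradient $O(|x|^{-4})$ away from the origin. For a cube $J$ of side $\ell$ and center $x_J$, every $g\in L^2$ satisfies

$$|J|^{-1}\operatorname{osc}_J\mathcal Gg\le C\int\frac{\ell\,|g(x)|^2}{(\ell+|x-x_J|)^4}\,dx. \tag{11}$$

This is the usual argument for boundedness from $L^\infty$ to BMO [24]. The part of $g$ in $2J$ is handled by $\|\mathcal G\|\le1$. The image of the remaining part varies over $J$ by at most $C\int_{\mathbb R^3\setminus2J}\ell|x-x_J|^{-4}|g|$. Cauchy–Schwarz then gives (11), since the weight in (11) has integral at most $C$.

Apply (11) to $\mathsf R$, extended by zero outside $3Q$. The right side is then a number bounded by $C$.

The field $\nabla v-\mathcal G\mathsf R$ is a divergence-free gradient in $3Q$, so it is harmonic there. For $x\in2Q$, the mean value property gives

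$$|(\nabla v-\mathcal G\mathsf R)(x)|^2\lesssim_2\int_{3Q}|\nabla v-\mathcal G\mathsf R|^2\lesssim_21.$$

Since $\xi=(\nabla v-\mathcal G\mathsf R)+\mathcal G\mathsf R-\mathsf R$, we conclude that

$$|J|^{-1}\operatorname{osc}_J\xi\lesssim_21\qquad\text{for every cube }J\subset2Q. \tag{12}$$

**Step 2: the fourth moment.** We interpolate between $L^2$ and (12), using an algebraic form of the martingale square function inequality [4].

Let $\mathbb E$ denote the mean over $2Q$. Let $\xi_k$ be the average of $\xi$ on the dyadic subcubes of $2Q$ of generation $k\ge0$. Put $\xi_{-1}=0$ and $b_k=\xi_k-\xi_{k-1}$. Fix $p$ and let $s=\sum_{k=0}^p|b_k|^2$.

If $J$ has generation $k\ge1$ and parent $J'$, orthogonality of the increments and (12) give

$$\sum_{l=k}^p\big[|b_l|^2\big]_J\preceq_28|J'|^{-1}\operatorname{osc}_{J'}\xi\lesssim_21.$$

For $k=0$, the left side is $\mathbb Es\preceq_2\mathcal E\lesssim_21$. As $b_k$ is constant on cubes of generation $k$, rule 2 gives

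$$\mathbb Es^2\preceq_42\sum_{k=0}^p\mathbb E\Big(|b_k|^2\sum_{l=k}^p|b_l|^2\Big)\lesssim_4\mathbb Es\preceq_2\mathcal E. \tag{13}$$

Next, $|\xi_p|^2=s+2\sum_{k\le p}\langle\xi_{k-1},b_k\rangle$, and the terms of the last sum are orthogonal in $L^2(2Q)$. By rule 3,

$$\mathbb E|\xi_p|^4\preceq_42\,\mathbb Es^2+8\sum_{k\le p}\mathbb E\big(|\xi_{k-1}|^2|b_k|^2\big).$$

On a cube $J$ of generation $k\le p$ we have

$$|\xi_{k-1}|^2\preceq_22|\xi_k|^2+2|b_k|^2\preceq_22\big[|\xi_p|^2+s\big]_J.$$

Multiplying by $|b_k|^2$ and summing, we get

$$\mathbb E|\xi_p|^4\preceq_418\,\mathbb Es^2+16\,\mathbb E(|\xi_p|^2s)\preceq_4146\,\mathbb Es^2+\tfrac12\mathbb E|\xi_p|^4.$$

The last step adds $\frac12\mathbb E(|\xi_p|^2-16s)^2$. By (13), $\mathbb E|\xi_p|^4\lesssim_4\mathcal E$ uniformly in $p$.

For each fixed $R$, the martingale is therefore bounded in $L^4$ and converges to $\xi$ in $L^4$. Rule 4 gives

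$$\int_{2Q}|\xi|^4\lesssim_4\mathcal E. \tag{14}$$

**Step 3: harmonic approximation.** The cofactor of a $3\times3$ matrix is quadratic. So there is a fixed bilinear map $\beta$ with

$$\nabla v-\operatorname{cof}\nabla v=\xi-2\beta(\mathsf R,\xi)-\beta(\xi,\xi).$$

This field has degree two. By rule 3 and (14), $\int_{2Q}|\nabla v-\operatorname{cof}\nabla v|^2\lesssim_4\mathcal E$.

Let $\mathcal G_0$ be the orthogonal projection of $L^2(2Q;\mathbb R^{3\times 3})$ onto the gradients of maps in $H_0^1(2Q;\mathbb R^3)$. By (14), $\operatorname{cof}\nabla v\in L^2(2Q)$. Piola's identity $\operatorname{div}\operatorname{cof}\nabla v=0$ [6] then gives

$$\mathcal G_0\nabla v=\mathcal G_0(\nabla v-\operatorname{cof}\nabla v).$$

Put $H=\nabla v-\mathcal G_0\nabla v$. This is a harmonic gradient on $2Q$, and by its definition it has degree *one*. Since $H-\mathsf R=\xi-\mathcal G_0\nabla v$, we obtain

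$$\mathcal D:=\int_{2Q}|H-\mathsf R|^2\lesssim_4\mathcal E,\qquad\int_{2Q}|H|^2\lesssim_21. \tag{15}$$

It remains to bound $\operatorname{osc}_Q\mathsf R$ by the quadratic function $\mathcal D$. The first estimate in (15) is used only at the end, so the degree does not grow.

**Step 4: a bound with a squared left side.** Fix a smooth $\chi\ge0$, compactly supported in $2Q$ and equal to $1$ on $\frac32Q$. Put

$$\gamma=\int\chi|\nabla H|^2,\qquad A=[H]_Q,\qquad F=H-A.$$

Interior estimates for harmonic functions and rule 1 give, for $x\in Q$,

$$|F(x)|^2\lesssim_2\gamma\lesssim_21,\qquad|H(x)|^2\lesssim_21. \tag{16}$$

Because $\Delta|H|^2=2|\nabla H|^2$ and $|\mathsf R|^2$ is constant,

$$2\gamma=\int\Delta\chi\,\langle H-\mathsf R,H+\mathsf R\rangle.$$

Rules 3 and 2 now give

$$\gamma^2\lesssim_4\mathcal D\int_{2Q}|H+\mathsf R|^2\lesssim_4\mathcal D. \tag{17}$$

**Step 5: linearization.** Korn's inequality [6] states that $\int_Q|B|^2\le C\int_Q|B+B^T|^2$ for every gradient $B$ of mean zero on $Q$. Adding a constant matrix to $B+B^T$ only adds its squared norm to the last integral.

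Apply this to the degree-two field $B=A^TF$, which is a gradient of mean zero, and add the constant matrix $A^TA-I$. We have the identity

$$B+B^T+A^TA-I=H^T(H-\mathsf R)+(H-\mathsf R)^T\mathsf R-F^TF.$$

Hence rule 3 and (16) give

$$\int_Q|A^TF|^2\lesssim_4\mathcal D+\gamma^2.$$

To remove the factor $A$, write $\mathsf R=A+(\mathsf R-H)+F$. Pointwise,

$$|F|^2=|\mathsf R^TF|^2\lesssim_4|A^TF|^2+|\mathsf R-H|^2|F|^2+|F|^4.$$

By (16) and (17), $\int_Q|F|^2\lesssim_4\mathcal D+\gamma^2\lesssim_4\mathcal D$. Finally, (15) gives

$$\operatorname{osc}_Q\mathsf R\preceq_2\int_Q|\mathsf R-A|^2\preceq_22\mathcal D+2\int_Q|F|^2\lesssim_4\mathcal E.$$

Both sides scale alike under dilation. Replacing the projection $\nabla v$ by another gradient field of degree one adds an element of $\Sigma_2$ to $\mathcal E$. We have proved the following.

**Lemma 3** *For every cube $Q$ and every field $v$ of degree one with values in $H^1(3Q;\mathbb R^3)$, we have $\operatorname{osc}_Q\mathsf R\lesssim_4\int_{3Q}|\nabla v-\mathsf R|^2$, with an absolute constant.*

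### 5.3. The Estimate up to the Boundary

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Take a Whitney cover by cubes $Q_\alpha$ whose sides $\ell_\alpha$ are comparable to their distances from $\partial\Omega$. Choose it so that the cubes $3Q_\alpha$ lie in $\Omega$ and have bounded overlap, and so that there is a smooth partition of unity $\theta_\alpha$ supported in $\frac12Q_\alpha$ with $|\nabla\theta_\alpha|\le C/\ell_\alpha$.

For $g\in L^2(\Omega)$, put $\tilde g=\sum_\alpha\theta_\alpha[g]_{Q_\alpha}$. By convexity, $\int_\Omega|g-\tilde g|^2\le\sum_\alpha\operatorname{osc}_{Q_\alpha}g$.

If the supports of $\theta_\alpha$ and $\theta_\beta$ meet, then $Q_\alpha\cap Q_\beta$ has volume comparable to that of both cubes. Therefore

$$|Q_\alpha|\,\big|[g]_{Q_\alpha}-[g]_{Q_\beta}\big|^2\le C(\operatorname{osc}_{Q_\alpha}g+\operatorname{osc}_{Q_\beta}g).$$

On the support of $\theta_\alpha$ we have $\nabla\tilde g=\sum_\beta([g]_{Q_\beta}-[g]_{Q_\alpha})\nabla\theta_\beta$. The weighted Poincaré inequality on Lipschitz domains [2] states that

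$$\operatorname{osc}_\Omega\tilde g\le C_\Omega\int_\Omega\operatorname{dist}^2(x,\partial\Omega)|\nabla\tilde g|^2.$$

Combining these facts gives

$$\operatorname{osc}_\Omega g\le C_\Omega\sum_\alpha\operatorname{osc}_{Q_\alpha}g.$$

This is an inequality between quadratic forms, so rule 1 applies with $g=\mathsf R$. Summing Lemma 3 over the cubes, with rule 4 and the bounded overlap, proves the global estimate.

**Lemma 4 (Rigidity in Degree Four)** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. For every field $v$ of degree one with values in $H^1(\Omega;\mathbb R^3)$,*

$$\operatorname{osc}_\Omega\mathsf R\preceq_4C_\Omega\int_\Omega|\nabla v-\mathsf R|^2.$$

*The constant depends only on $\Omega$, and is unchanged by translations and dilations of $\Omega$.*

### 5.4. Application to Registration

Let $\Omega$ be as above, and let $0<h\le\operatorname{diam}\Omega$ and $N,\kappa\ge1$. Two views are *linked* if

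$$\sum_{i\in V_j\cap V_k}\operatorname{dist}^2(y_i,l)\ge Nh^2/\kappa\qquad\text{for every line }l.$$

**Definition 1** *The views form an $(h,N,\kappa)$-covering of $\Omega$ if there are centers $c_1,\dots,c_m\in\Omega$ such that:*

1. *the open balls $B(c_j,h)$ cover $\Omega$, and no ball of radius $h$ contains more than $\kappa$ centers;*
2. *each view sees at most $N$ points $y_i$, all within distance $\kappa h$ of its center;*
3. *any two views with $|c_j-c_k|\le3h$ are joined by a chain of at most $\kappa$ links.*

Assume that this holds. In this subsection, constants depend only on $\kappa$ and on $\Omega$ up to translation and dilation.

The optimal translations $t_j$ and target points $z_i$ for the noise-free cost can be chosen linear in $R$. Put $a_j(x)=R_jx+t_j$ and $f_j=\sum_{i\in V_j}|a_j(y_i)-z_i|^2$, so that $f_0=\sum_{j=1}^mf_j$.

Suppose that $j$ and $k$ are linked. Let their $n_{jk}$ shared points have unweighted centroid $b$ and scatter matrix $W$. Then $2\omega(W)\ge Nh^2/\kappa$. Taking a line through $c_j$ also shows that $n_{jk}\ge N/\kappa^3$. With $D=R_j-R_k$,

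$$n_{jk}|a_j(b)-a_k(b)|^2+\operatorname{tr}(DWD^T)=\sum_{i\in V_j\cap V_k}|a_j(y_i)-a_k(y_i)|^2\preceq_22f_j+2f_k.$$

By Lemma 2, for $|x-b|\le Ch$,

$$|a_j(x)-a_k(x)|^2+h^2|R_j-R_k|^2\lesssim_4(f_j+f_k)/N.$$

Linked views have centers at most $2\kappa h$ apart. Let $g_j$ be the sum of the $f_k$ with $|c_k-c_j|\le2\kappa^2h$. Condition 1 gives $\sum_jg_j\lesssim_2f_0$. Summing the last display along a chain of links, we find that for $|c_j-c_k|\le3h$ and $|x-c_j|\le h$,

$$h^{-2}|a_j(x)-a_k(x)|^2+|R_j-R_k|^2\lesssim_4\frac{g_j}{Nh^2}. \tag{18}$$

We now glue the rigid motions into one map. Normalize the functions $(2h-|x-c_k|)_+$ to a partition of unity $\varphi_k$ on $\Omega$, so that $|\nabla\varphi_k|\le C/h$. Put $v=\sum_k\varphi_ka_k$, and let $j(x)$ be the first index with $|x-c_j|<h$. With $j=j(x)$,

$$\nabla v-\mathsf R=\sum_k\Big(\varphi_k(R_k-R_j)+(a_k-a_j)\nabla\varphi_k^T\Big).$$

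Only boundedly many terms are nonzero, and (18) applies to each of them. Integrating and using Lemma 4 gives

$$\operatorname{osc}_\Omega\mathsf R\lesssim_4\int_\Omega|\nabla v-\mathsf R|^2\lesssim_4h^3\,\frac{f_0}{Nh^2}. \tag{19}$$

For $x\in B(c_j,h)\cap\Omega$, (18) also gives

$$|R_j-[\mathsf R]_\Omega|^2\lesssim_4\frac{g_j}{Nh^2}+|\mathsf R(x)-[\mathsf R]_\Omega|^2.$$

The sets $B(c_j,h)\cap\Omega$ have bounded overlap, and each has volume at least $h^3/C$ because $\Omega$ is Lipschitz. Average over each set, sum over $j$, and use (19). The result is

$$\operatorname{var}(R)\preceq_2\sum_j|R_j-[\mathsf R]_\Omega|^2\lesssim_4\frac{f_0(R)}{Nh^2}. \tag{20}$$

So Lemma 1 applies to $(D_4)$ with $\mu=Nh^2/C$.

Finally, $S_j=\sum_ir_{ij}(y_i-c_j)^T$ by (3). If $\sum_i|r_{ij}|^2\le\epsilon^2Nh^2$ for every $j$, Cauchy–Schwarz gives $\eta\le(2\kappa\epsilon+4\epsilon^2)Nh^2$. This is less than $\mu$ for a small constant $\epsilon$, which proves the main result.

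**Theorem 3** *For every bounded Lipschitz domain $\Omega\subset\mathbb R^3$ and every $\kappa\ge1$ there is an $\epsilon>0$, unchanged by translations and dilations of $\Omega$, with the following property. If the views of a candidate form an $(h,N,\kappa)$-covering of $\Omega$ and*

$$\frac1N\sum_{i\in V_j}|r_{ij}|^2\le\epsilon^2h^2\qquad\text{for all }j, \tag{21}$$

*then $(D_4)$ certifies the candidate. In particular, the candidate is the unique global minimizer of $(P)$ up to a common rotation. The constant $\epsilon$ does not depend on $m$, $n$, $N$ or $h$.*

### 5.5. Interpretation

Condition (21) holds if the root mean square residual of each view is at most $\epsilon h$. The fraction of observed data may be of order $1/m$. No lattice structure or randomness is assumed, and every overlap may be planar. The domain and the centers enter only the analysis: the program $(D_4)$ uses neither, and it needs no initial candidate.

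## 6. Evaluation on Grid Scenes

Let $\Gamma=\{1,\dots,L\}^2\times\{1,\dots,T\}$, where $T$ divides $L$ and $L$ exceeds a sufficiently large absolute constant. The target points are the elements of $\Gamma$. There is one view for each $c\in\Gamma$, and it sees the points with $\|y-c\|_\infty\le1$. The scene is a plane for $T=1$ and a cube for $T=L$.

Let $\epsilon_{\rm opt}$ be the supremum of the $\epsilon$ such that every candidate with this scene and $\max|r_{ij}|\le\epsilon$ is a global minimizer. Define $\epsilon_D,\epsilon_c,\epsilon_4$ in the same way for certification by $(D),(D_c),(D_4)$, with $\sup\emptyset=0$. Then $\epsilon_D\le\epsilon_c\le\epsilon_4\le\epsilon_{\rm opt}$. All constants in this section are absolute.

### 6.1. Lower Bounds

Residuals of size at most $\epsilon\le1$ give $\eta\le C\epsilon$. A grid graph with at most $k$ vertices per side has spectral gap at least $4/k^2$.

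Neighboring views share the vertices of a unit square, and $m_i\le27$. Theorem 2 therefore gives $\epsilon_c\ge L^{-2}/C$. For $T\ge2$ they share the vertices of a unit cube, so (10) and Theorem 1 give $\epsilon_D\ge L^{-2}/C$.

For $(D_4)$, the case $T=L$ is Theorem 3 with $h=1$ and $N=\kappa=27$. Otherwise, split the views into $(L/T)^2$ cubic blocks of side $T$. Write $\operatorname{var}_B$ and $\bar R_B$ for the quantities $\operatorname{var}(R)$ and $\bar R$ restricted to a set $B$ of views.

Two adjacent blocks form a $(1,27,27)$-covering of a box with sides $2T,T,T$. By (20) applied to those views,

$$\operatorname{var}_B+\operatorname{var}_{B'}+\tfrac12T^3|\bar R_B-\bar R_{B'}|^2=\operatorname{var}_{B\cup B'}\lesssim_4\sum_{j\in B\cup B'}f_j.$$

We also have $\operatorname{var}(R)=\sum_B(\operatorname{var}_B+T^3|\bar R_B-\bar R|^2)$. The spectral gap of the grid of blocks then gives $\operatorname{var}(R)\lesssim_4(L/T)^2f_0$. By Lemma 1, $\epsilon_4\ge(T/L)^2/C$.

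### 6.2. Upper Bounds

We use discrete versions of the Airy stress function and of plate buckling [6].

**The candidate.** Fix a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^2)$. For $\tau>0$ let

$$\phi(c)=\tau L^2\psi(c_1/L,c_2/L),\qquad\Phi=\sum_{c\in\Gamma}\phi(c)\ge\tau L^2m/C.$$

Here and below, subscripts on $c$ and $y$ denote coordinates. With $\delta_bg(c)=g(c+e_b)-g(c-e_b)$, put

$$\sigma=\begin{bmatrix}\delta_2^2\phi&-\delta_1\delta_2\phi&0\\-\delta_1\delta_2\phi&\delta_1^2\phi&0\\0&0&0\end{bmatrix}.$$

This field vanishes near the lateral sides of $\Gamma$ and satisfies $|\sigma|\le C\tau$.

In view $c$, give the point $c\pm e_b$ the residual $\pm\sigma(c)e_b$ for $b=1,2$. All other residuals are zero. They sum to zero in each view. They also sum to zero at each point, because $\delta_1\sigma e_1+\delta_2\sigma e_2=0$. Since $S_c=2\sigma(c)$ is symmetric, (3) holds.

If $W(c)$ is a symmetric matrix with entries quadratic in $c$, summation by parts gives

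$$\sum_c\operatorname{tr}(\sigma W)=\Phi\cdot(\delta_2^2W_{11}+\delta_1^2W_{22}-2\delta_1\delta_2W_{12}). \tag{22}$$

For a symmetric matrix $K$, test (8) with $u_c=Kc$, $s_c=-\frac12c^TKc$ and $z_y=\frac12y^TKy$. Then $d_{yc}=-\frac12(y-c)^TK(y-c)$. This is even in $y-c$ and the residuals are odd, so the mixed term vanishes:

$$u^TM_\Lambda u\le C|K|^2m-2\sum_c(Kc)^T\sigma(c)Kc. \tag{23}$$

**Loss of optimality.** Let $g_c=(c_2,c_1,0)^T$, and let $A_c=e_3g_c^T-g_ce_3^T$, which is skew-symmetric. We estimate $\operatorname{tr}(AM_\Lambda A^T)$ for $A=[A_c]_{c\in\Gamma}$ row by row.

The third row is $u_c=g_c$. By (22) and (23), it contributes at most $Cm-16\Phi$.

The first row is $u_c=-c_2e_3$. Test (8) with $s_c=0$ and $z_y=-y_2y_3$. Then $|d_{yc}|\le T$, and the last two terms of (8) vanish. The second row is treated in the same way. Hence

$$\operatorname{tr}(AM_\Lambda A^T)\le CT^2m-16\Phi.$$

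For $R_c=\exp(\theta A_c)$, identity (7) and the fact that $M_\Lambda$ annihilates constants give

$$f(R)-f(R^*)=\theta^2\operatorname{tr}(AM_\Lambda A^T)+O(\theta^3).$$

If $\tau$ is a large constant times $(T/L)^2$, the candidate is not even a local minimizer. Thus $\epsilon_{\rm opt}\le C(T/L)^2$.

**Failure of $(D_c)$.** Let $K_1,\dots,K_5$ be an orthonormal basis of the traceless symmetric matrices. Let $Z_c$ be the $5\times3$ matrix with rows $(K_\alpha c)^T$. Then $|Z_ca|$ is the norm of the traceless symmetric part of $ac^T$, so

$$Z_c^TZ_c=W(c):=\tfrac12|c|^2I+\tfrac16cc^T.$$

For small $\theta$, define

$$G_{cc'}=(I-\theta^2W(c))^{1/2}(I-\theta^2W(c'))^{1/2}+\theta^2Z_c^TZ_{c'}.$$

Then $G\succeq0$ and $G_{cc}=I$. For $c\ne c'$, the symmetric part of $G_{cc'}$ is $I-\frac12\theta^2W(c-c')+O(\theta^4)$, and its skew part is $O(\theta^2)$.

So $\mathcal K(G_{cc'})$ has upper left entry $4+O(\theta^2)$ and off-diagonal block $O(\theta^2)$. Up to $O(\theta^4)$, its lower block is

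$$\theta^2\Big(\tfrac12\operatorname{tr}W(c-c')\,I-W(c-c')\Big)\succeq\tfrac16\theta^2|c-c'|^2I.$$

By the Schur complement, $\mathcal K(G_{cc'})$ is positive definite for small $\theta\ne0$. Hence $G$ is feasible for $(D_c)$.

The square roots differ from $I$ by $O(\theta^2)$, so they contribute $O(\theta^4)$ to $\operatorname{tr}(M_\Lambda G)$. Formula (22) gives $\sum_c\operatorname{tr}(\sigma W)=\frac{20}3\Phi$. Summing (23) over the five rows yields

$$\operatorname{tr}(M_\Lambda G)\le\theta^2\big(Cm-\tfrac{40}3\Phi\big)+O(\theta^4).$$

This is negative for small $\theta$ when $\tau$ is a large constant times $L^{-2}$. By (7), $\epsilon_c\le CL^{-2}$.

Lastly, for $T=1$ a single noise-free view can be reflected in the plane at no cost, so $\epsilon_D=0$. This completes the proof of the following theorem.

**Theorem 4** *On the $L\times L\times T$ grid scene, with $T$ dividing $L$ and $L$ sufficiently large,*

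$$\epsilon_4=\Theta\big((T/L)^2\big),\qquad\epsilon_{\rm opt}=\Theta\big((T/L)^2\big),\qquad\epsilon_c=\Theta(L^{-2}).$$

*Moreover, $\epsilon_D=\Theta(L^{-2})$ for $T\ge2$, and $\epsilon_D=0$ for $T=1$.*

On a large cube, the candidate that defeats $(D_c)$ is globally optimal by Theorem 3. So $(D)$ and $(D_c)$ have a strictly positive gap on that instance, while $(D_4)$ has none.

### 6.3. Comparison with the Earlier Conditions

Let $\Theta_j$ be the orthogonal projection of $\mathbb R^n$ onto the vectors supported on $V_j$ with zero sum. Put $P=(\sum_j\Theta_j)^\dagger$ and $Y_j=Y\Theta_j$. Let $X_j=Y_j+E_j$, where $E_j$ has columns $r_{ij}$ on $V_j$ and zero elsewhere. Theorems 1 and 2 of [11] require, respectively,

$$2(m-1)\max_{j\ne k}\|X_jPX_k^T-Y_jPY_k^T\|\le\lambda_4(M_0), \tag{24}$$

$$\|\Xi'-\Xi\|\le\lambda_5\Big(\sum_j\Theta_j-\Xi\Big), \tag{25}$$

where $\Xi=\sum_jY_j^T(Y_jY_j^T)^{-1}Y_j$ and $\Xi'=\sum_jX_j^T(X_jY^T)^{-1}X_j$.

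Take $T=L$ and two interior views $a$ and $b=a+e_1$. Let $\rho\in\mathbb R^n$ have entries $1,-2,1$ at the points $a-e_2,a,a+e_2$, and zeros elsewhere. Set $E_a=-E_b=\tau e_3\rho^T$ and all other residuals to zero. Then (3) holds.

*Condition (24).* The $(3,3)$ entry of $X_aPX_b^T-Y_aPY_b^T$ has the form $\alpha\tau-\tau^2\rho^TP\rho$. Since $\Theta_a\rho=\rho$ and $\sum_j\Theta_j\preceq27I$, we have $\rho^TP\rho\ge2/9$. For one sign of $\tau$, the left side of (24) is thus at least $m\tau^2/C$.

For the right side, the vector $u_c=g_c$ has $u^TM_0u\le Cm$ and $u^T\Pi u\ge mL^2/C$. Hence $\lambda_4(M_0)\le CL^{-2}$. So (24) can fail at $|\tau|=CL^{-5/2}=Cm^{-5/6}$.

*Condition (25).* We have $X_aY^T=X_bY^T=18I$ and $Y\rho=0$. Therefore $(\Xi'-\Xi)\rho=\frac\tau3(X_a-X_b)^Te_3$. The entry of this vector at $a-e_1+e_3$ is $\tau/3$, so the left side of (25) is at least $|\tau|/C$.

The quadratic form on the right side sums, over the views, the squared distance of a vector $z$ from the affine functions on that view. It vanishes on the four-dimensional space of affine functions on $\Gamma$. The function $z_y=(y_1-\frac{L+1}2)(y_2-\frac{L+1}2)$ is orthogonal to that space. It gives the form a value of at most $27m$, and $|z|^2\ge mL^4/C$. So the right side is at most $CL^{-4}$, and (25) fails at $|\tau|=Cm^{-4/3}$.

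## 7. Conclusions

For regular coverings of a solid body of fixed shape, residuals below a constant fraction of the view size imply global optimality, and an SDP of polynomial size recovers the solution. On grid slabs, this relaxation reaches the worst-case limit of global optimality up to a constant factor. The standard relaxation and its convex hull strengthening lose a factor of at least order $T^2$ there.

Three limitations remain. The conditions are stated for residuals, and we have not derived them from a noise model. The constant in Theorem 3 has not been evaluated numerically, so Theorems 1 and 2 are the conditions that can be tested directly. Finally, $(D_4)$ is much larger than $(D)$, and we do not know whether a sparse version has the same guarantee.
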